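# Distribution-free boundary localization between ergodic textures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two textures meet along an unknown boundary in an image of side $n$. Each is a stationary ergodic random field, and nothing else is known about it. The one-dimensional version of this problem has consistent solutions, but the multidimensional version has been left open. We solve it in the boundary fragment model. First, we locate any Lipschitz boundary to within $O_P(1)$ pixels at each point, with confidence intervals of bounded width. Second, we determine exactly which rates are attainable for the boundary as a whole. Suppose that trigonometric polynomials of degree $B_j$ approximate it to within $2^{-j}$. Then a rate $\rho_n$ is attainable for all ergodic textures if and only if, for some $C$, the sum of $1/B_j$ over $1/n\le 2^{-j}\le C\rho_n$ stays bounded away from zero. In particular, some rate exists exactly when the class satisfies Beurling's quasianalyticity condition. Infinite differentiability guarantees no rate, even when the texture laws are known, whereas analytic boundaries admit the rate $n^{-1+\epsilon}$ for every $\epsilon>0$.

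**Keywords:** Change boundaries, ergodic random fields, image segmentation, quasianalyticity.

## 1 Introduction

Take an image with pixels $u=(x,t)\in\Lambda_n=[n]^m\times[n]$, in dimension $d=m+1\ge2$. Its values lie in a space $\mathcal X$ of grey levels, colours or feature vectors. Two textures $Y^0$ and $Y^1$ meet along the graph of an unknown function $g$:

$$
X_{(x,t)}=\begin{cases}Y^0_{(x,t)},&t\le\gamma(x),\\ Y^1_{(x,t)},&t>\gamma(x),\end{cases}
\qquad |\gamma(x)-n\,g(x/n)|\le1. \tag{1}
$$

Here $\gamma$ is any nonrandom integer-valued digitization of the graph. This is the boundary fragment model of Korostelev and Tsybakov (1993), with textures in place of independent noise.

Dependence between pixels is what makes a texture, and two textures may share all marginal distributions up to any given order. For time series, learning theory handles this generality by assuming only stationarity and ergodicity. We ask what can be learned about a boundary under the same assumption.

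Call a positive sequence $\rho_n$ *attainable* for a class $\mathcal G$ in a norm $\|\cdot\|$ if there is an estimator $\hat g$ such that, for every pair of stationary ergodic textures with distinct laws,

$$
\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{g\in\mathcal G,\ \gamma}\ \mathbb P_{g,\gamma}\big(\|\hat g-g\|>M\rho_n\big)=0. \tag{2}
$$

Ergodic averages can converge arbitrarily slowly, so one might expect that no vanishing sequence is attainable. We show that the answer depends on $\mathcal G$, and that it does so through an explicit sum.

The reason is as follows. An ergodic texture may contain patches of any size $o(n)$ that imitate the other texture. A fixed point of the boundary is unlikely to lie in a large patch, so it can be located accurately. A long boundary, however, may well cross a large patch somewhere. There it has to be extrapolated from its visible part.

### 1.1 Prior work on changepoints and boundaries

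For stationary ergodic time series, Ryabko and Ryabko (2010) estimate one changepoint with error $o(n)$, and Khaleghi and Ryabko (2016) treat several. The latter ask whether such guarantees can be combined with optimality under stronger assumptions. Ryabko (2019, §6.3.1) lists the passage to random fields, where changepoints become boundaries, among the open directions.

Sharper results in one dimension use more structure. Ben Hariz et al. (2007) obtain error $O_P(1)$ under polynomial decay of correlations. Hore and Ramdas (2026) and Saha and Ramdas (2026) construct confidence sets under exchangeability.

The minimax theory of boundary estimation concerns independent observations (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Carlstein and Krishnamoorthy (1992) allow both distributions to be unknown, again with independent pixels. Bucchia and Wendler (2017) test for changes on rectangles under mixing conditions. We know of no earlier rate, confidence set or rate lower bound for boundaries between general ergodic fields.

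### 1.2 Testing and quasianalytic classes

Our features are a Hilbert-space version of the distributional distance used in the ergodic literature above. We check each candidate location separately against the data on its two sides, which avoids any assumption on the dependence between the sides. Saha and Ramdas (2026) use this device for exchangeable sequences. We select among candidates as in Birgé (2006), and fit the boundary by a least-quantile criterion as in Rousseeuw (1984).

The extrapolation step is a quantitative form of Beurling's theorem on quasianalytic approximation classes (Koosis, 1988, Chapter VII). We prove the version we need by combining Taylor expansion with the Remez inequality, a method we take from Nazarov et al. (2004). The lower bound uses the classical construction of bump functions by repeated convolution.

### 1.3 Our contribution

- **Pointwise localization.** An estimator with no tuning parameters has an error of $O_P(1)$ pixels in each column. It is always consistent, and it has the pixel-level rate $1/n$ when the textures are finitely dependent.
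- **An exact characterization of rates.** Theorem 3 identifies all attainable rates for approximation classes with an arbitrary degree sequence. The answer is the same in every $L^p$ norm.
- **Confidence sets.** We construct pointwise intervals of bounded width, and confidence sets for the whole boundary that shrink at any attainable rate.

Section 2 describes the estimators, Section 3 characterizes the rates, and Section 4 gives examples. All proofs are in Appendix A. Appendix B proves consistency for general regions and any known number of textures.

## 2 Method

### 2.1 Problem setup

**Assumption 1.** The space $\mathcal X$ is standard Borel. The fields $Y^0,Y^1$ on $\mathbb Z^d$ are stationary and ergodic under the shifts $(T_u)_{u\in\mathbb Z^d}$, and their laws differ. Their joint law is arbitrary.

**Assumption 2.** The function $g:[0,1]^m\to[1/4,3/4]$ is $L$-Lipschitz with respect to $|\cdot|_\infty$, where $L>0$.

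We take $n\ge20$ throughout. The slabs $V_0$ and $V_1$, consisting of the lowest and highest $\lfloor n/5\rfloor$ layers of $\Lambda_n$, then show only $Y^0$ and only $Y^1$, respectively. A *box* is a product of integer intervals, and its *sides* are their cardinalities.

List a countable generating $\pi$-system of cylinder events in $\mathcal X^{\mathbb Z^d}$ as $E_1,E_2,\ldots$, with repetitions if necessary, so that $E_j$ depends only on the coordinates in $[-j,j]^d$. Define

$$
\phi(y)=\big(2^{-j}\mathbf 1\{y\in E_j\}\big)_{j\ge1}\in\ell^2,\qquad \mu_i=\mathbb E\,\phi(Y^i),\qquad \Delta=\|\mu_1-\mu_0\|.
$$

Since the laws differ, $\Delta>0$.

The observed feature $\xi_u$ has $j$th coordinate $2^{-j}\mathbf 1\{T_uX\in E_j\}$ if $u+[-j,j]^d\subseteq\Lambda_n$, and $0$ otherwise. For a box $K$, let $\bar\xi_K$ and $\bar\phi^i_K$ be the averages of $\xi_u$ and $\phi(T_uY^i)$ over $u\in K$. Put

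$$
\hat\mu_i=\bar\xi_{V_i},\qquad \hat\Delta=\|\hat\mu_1-\hat\mu_0\|,\qquad \kappa=4d+4L+6.
$$

### 2.2 Locating the boundary in one column

For integers $0\le t<t+r\le n$, let

$$
K(x,t,r)=\{(x',t')\in\Lambda_n:\ |x'-x|_\infty\le\sqrt r,\ \ t<t'\le t+r\}.
$$

The width must grow with $r$, because a single column of an ergodic field need not be ergodic. It grows more slowly than the height, so the slope of the boundary becomes negligible.

> **Algorithm 1: Estimate in column $x$.**
> 1. Give a box $K$ the label $1$ if $\|\bar\xi_K-\hat\mu_1\|<\|\bar\xi_K-\hat\mu_0\|$, and the label $0$ otherwise.
> 2. For each $t\in\{0,\dots,n\}$, let $R^+(x,t)$ be the largest $r$ such that $K(x,t,r)$ has label $0$. Let $R^-(x,t)$ be the largest $r$ such that $K(x,t-r,r)$ has label $1$. Empty maxima are $0$.
> 3. Output the smallest minimizer $\hat\gamma(x)$ of $R(x,t)=\max\{R^+(x,t),R^-(x,t)\}$.

Below, "with probability tending to one" is uniform in $g$ and $\gamma$, for fixed $L$ and fixed texture laws.

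**Theorem 1.** *Under Assumptions 1 and 2, there are events $\Omega_n$ with probability tending to one and a function $\psi(r)\to0$, depending only on $L$ and the texture laws, such that for all $n,g,\gamma,x$ and $r>0$,*

$$
\mathbb P\big(\Omega_n,\ |\hat\gamma(x)-\gamma(x)|\ge r\big)\le\psi(r).
$$

A field is *finitely dependent* if its restrictions to any two sets farther apart than some fixed distance are independent.

**Corollary 1.** *The fraction of mislabelled pixels, $n^{-d}\sum_x|\hat\gamma(x)-\gamma(x)|$, tends to zero in probability. If each texture is finitely dependent, it is $O_P(1/n)$.*

### 2.3 Pointwise confidence intervals

The function $\psi$ is unknown, but given $L$ we can calibrate a radius on the two slabs. Call $v\in V_i$ *$s$-flagged* if some box $K$ with $v\in K\subseteq V_i$ and all sides at least $s$ satisfies $\|\bar\xi_K-\hat\mu_i\|>\hat\Delta/5$.

Let $\hat s_\alpha$ be the smallest integer $s\ge100\kappa/\hat\Delta$ for which at most an $\alpha/2$ fraction of each slab is $s$-flagged. If $\hat\Delta=0$, set $\hat s_\alpha=\infty$.

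**Theorem 2.** *Under Assumptions 1 and 2, for each $\alpha\in(0,1)$ there are a constant $s_0$ and events $\Omega_n'$ with probability tending to one such that $\hat s_\alpha\le s_0$ on $\Omega'_n$ and, for every $x$,*

$$
\mathbb P\big(\Omega_n',\ |\hat\gamma(x)-\gamma(x)|\ge\hat s_\alpha^2\big)\le\alpha .
$$

Thus $\hat\gamma(x)\pm\hat s_\alpha^2$ has bounded width and asymptotic coverage at least $1-\alpha$.

### 2.4 Fitting the whole boundary

Let $\mathbb T^m=\mathbb R^m/\mathbb Z^m$, and let $\mathcal T_B$ be the real trigonometric polynomials of degree at most $B$ in each variable. Fix any integers $1\le B_1\le B_2\le\cdots$. Our class $\mathcal G$ consists of the $L$-Lipschitz functions $g:\mathbb T^m\to[1/4,3/4]$ with

$$
\inf_{p\in\mathcal T_{B_j}}\|g-p\|_\infty\le2^{-j}\qquad\text{for all }j\ge1. \tag{3}
$$

For $\delta\in(0,1)$, let $q_\delta(f)$ be the least $q\ge0$ such that $|nf(x/n)-\hat\gamma(x)|\le q$ in all but at most a $\delta$ fraction of the columns. Define

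$$
\hat g_\delta\in\arg\min_{f\in\mathcal G}q_\delta(f),\qquad
\mathcal C_{\alpha,\delta}=\{f\in\mathcal G:\ q_\delta(f)\le\hat s_{\alpha\delta}^2+1\}.
$$

The minimum exists because $\mathcal G$ is compact and $q_\delta$ is continuous in the supremum norm.

## 3 Theoretical guarantees for the whole boundary

### 3.1 The attainable rates

Write

$$
\Sigma(\eta,\varepsilon)=\sum_{j\ge1:\ \eta\le2^{-j}\le\varepsilon}\frac1{B_j}.
$$

Roughly, this is the horizontal distance that a function satisfying (3) needs for its envelope to grow from $\eta$ to $\varepsilon$.

**Theorem 3.** *For any $p\in[1,\infty]$, a positive sequence $\rho_n$ is attainable for $\mathcal G$ in $L^p$ if and only if*

$$
\liminf_{n\to\infty}\ \Sigma(1/n,\ C\rho_n)>0\quad\text{for some }C<\infty. \tag{4}
$$

*When (4) holds, $\hat g_\delta$ attains $\rho_n$ for every sufficiently small $\delta$, where the required smallness does not depend on the textures. For such $\delta$, the set $\mathcal C_{\alpha,\delta}$ has asymptotic coverage at least $1-\alpha$ and supremum-norm diameter $O_P(\rho_n)$, uniformly in $g$ and $\gamma$.*

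**Corollary 2.** *Some sequence $\rho_n\to0$ is attainable if and only if $\sum_j1/B_j=\infty$.*

*Remark 1.* With $\omega(k)=\#\{j:B_j\le k\}$, divergence of $\sum_j1/B_j$ is equivalent to divergence of $\sum_k\omega(k)/k^2$. This is Beurling's condition for quasianalyticity.

The two directions of Theorem 3 follow from the next two results.

### 3.2 Upper bound

**Proposition 1.** *There is $c_m>0$, depending only on $m$, with the following property. Suppose $2\delta<c_m\min\{1,\Sigma(1/n,\varepsilon)\}^m$. Then any $f,f'\in\mathcal G$ with $q_\delta(f),q_\delta(f')\le q$ satisfy*

$$
\|f-f'\|_\infty\le2^{13}(q+L+1)\,\varepsilon .
$$

This bound is deterministic. If $f-f'$ is large somewhere and small on most of the torus, it must pass through every intermediate order of magnitude. Each passage takes up room, and the total room would exceed the few columns that the fit may ignore.

### 3.3 Lower bound

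**Theorem 4.** *(a) If (4) fails, there are binary mixing textures with distinct laws, and sizes $n_k\to\infty$, such that every estimator, even one that knows the texture laws, satisfies*

$$
\sup_{g\in\mathcal G,\ \gamma}\mathbb P_{g,\gamma}\big(\|\hat g-g\|_1\ge k\rho_{n_k}\big)\ge\tfrac16\qquad\text{at size }n_k,\text{ for all }k .
$$

*(b) If $\sum_j1/B_j<\infty$ and $\rho_n\to0$, the textures and sizes can be chosen so that more is true. For every estimator there is a single $g\in\mathcal G$ such that, with $\gamma(x)=\lfloor ng(x/n)\rfloor$, the probability above has limit superior at least $1/6$.*

*Remark 2.* Part (a) uses the one-pixel slack in (1). Part (b) does not, so Corollary 2 also holds when the digitization is known to be rounding down.

## 4 Examples

Evaluating (4) gives the following table. Each condition involving $\epsilon$ is required for some $\epsilon>0$.

| Degree $B_j$ | Type of boundary | $\rho_n$ is attainable if and only if |
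|---|---|---|
| constant | trigonometric polynomial | $\rho_n\gtrsim n^{-1}$ |
| $\lceil\sqrt j\rceil$ | Gaussian Fourier decay | $\rho_n\gtrsim n^{-1}e^{\epsilon\sqrt{\log n}}$ |
| $j$ | analytic | $\rho_n\gtrsim n^{-1+\epsilon}$ |
| $\lceil j\log(j+1)\rceil$ | quasianalytic | $\rho_n\gtrsim e^{-(\log n)^{1-\epsilon}}$ |
| $\lceil j^s\rceil$, $s>1$ | Gevrey | $\rho_n\gtrsim1$ |
| $\lceil2^{j/\beta}\rceil$ | finite smoothness $\beta$ | $\rho_n\gtrsim1$ |

With finitely dependent textures, every row has $L^1$ rate $1/n$ by Corollary 1. The differences between the rows are therefore caused entirely by long-range dependence.

## 5 Conclusion and future work

Ergodicity suffices to locate a boundary at each point to within a bounded number of pixels. Whether the whole boundary can be learned at a rate is decided by quasianalyticity, and (4) lists all such rates.

The constants and the onset of coverage depend on the textures. Our characterization concerns two textures separated by a periodic graph, and we do not claim that the global fit is computationally efficient. Exact rates for closed contours, and for quasianalytic classes under a fixed rounding rule, remain open.

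## Appendix A: Omitted proofs

Lemmas 1–3 are stated and proved in Section A.3.

### A.1 Proofs for Section 2

Let $\mathrm{Bad}_i(v,s,\epsilon)$ be the event that some box $K\subset\mathbb Z^d$ containing $v$, with all sides at least $s$, has $\|\bar\phi^i_K-\mu_i\|>\epsilon\Delta$. By stationarity, its probability $p_i(s,\epsilon)$ does not depend on $v$. By Lemma 1, $p_i(s,\epsilon)\to0$ as $s\to\infty$.

**Proof of Theorem 1.** For $t<t'$, the box $K(x,t,t'-t)$ has label $0$ or $1$. In the first case $R^+(x,t)\ge t'-t$, and in the second $R^-(x,t')\ge t'-t$. Hence $|t-t'|\le\max\{R(x,t),R(x,t')\}$. Since $\hat\gamma(x)$ minimizes $R(x,\cdot)$,

$$
|\hat\gamma(x)-\gamma(x)|\le R(x,\gamma(x)).
$$

Let $\Omega_n=\{\|\hat\mu_i-\mu_i\|\le\Delta/100\text{ for }i=0,1\}$. Its probability tends to one by Lemma 2(a), Lemma 1 and stationarity. On $\Omega_n$, any box with $\|\bar\xi_K-\mu_i\|\le\Delta/3$ has label $i$.

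Write

$$
\mathrm{Bad}(x,s)=\mathrm{Bad}_0\big((x,\gamma(x)),s,\tfrac14\big)\cup\mathrm{Bad}_1\big((x,\gamma(x)+1),s,\tfrac14\big).
$$

Let $s\ge12\kappa/\Delta$ and $r\ge s^2$. Whenever they are defined, $K(x,\gamma(x)-r,r)$ and $K(x,\gamma(x),r)$ have all sides at least $\sqrt r\ge s$. They contain $(x,\gamma(x))$ and $(x,\gamma(x)+1)$, respectively. Outside $\mathrm{Bad}(x,s)$, Lemma 2(b) puts their feature averages within $\Delta/4+\Delta/12=\Delta/3$ of $\mu_0$ and $\mu_1$. On $\Omega_n$ they therefore have labels $0$ and $1$. We conclude that

$$
|\hat\gamma(x)-\gamma(x)|<s^2\quad\text{on }\Omega_n\setminus\mathrm{Bad}(x,s),\quad\text{for every }s\ge12\kappa/\Delta. \tag{5}
$$

Take $\psi(r)=p_0(\sqrt r,\frac14)+p_1(\sqrt r,\frac14)$ for $r\ge(12\kappa/\Delta)^2$, and $\psi(r)=1$ otherwise. ∎

**Proof of Corollary 1.** By Theorem 1,

$$
\mathbb E\big[\mathbf 1_{\Omega_n}|\hat\gamma(x)-\gamma(x)|\big]\le\sum_{r=1}^n\psi(r)=o(n).
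$$

Markov's inequality gives the first claim. It also gives the second once we show that $\psi$ is summable.

Choose $j^*$ with $2^{-j^*}\le\Delta/8$. If $\|\bar\phi_K^i-\mu_i\|>\Delta/4$, then for some $j\le j^*$ the frequency of $E_j$ over $K$ differs from its mean by more than $\Delta/8$. Under finite dependence, these indicators split by residue classes into a bounded number of families, each consisting of independent variables. Hoeffding's inequality for such sums (Janson, 2004) bounds the probability by $2j^*e^{-c|K|}$ for some $c>0$.

At most $v^{d+1}$ boxes of volume $v$ contain the origin. Thus $p_i(s,\frac14)\le2j^*\sum_{v\ge s^d}v^{d+1}e^{-cv}$, and $\psi$ is summable. ∎

**Proof of Theorem 2.** Work on $\Omega_n$, where $0.98\Delta\le\hat\Delta\le1.02\Delta$. Suppose $s\ge100\kappa/\hat\Delta$ and $K\subseteq V_i$ has all sides at least $s$. By Lemma 2(a), the quantities $\|\bar\xi_K-\hat\mu_i\|$ and $\|\bar\phi^i_K-\mu_i\|$ differ by at most $0.021\Delta$. Therefore

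$$
\|\bar\phi^i_K-\mu_i\|>\Delta/4\ \Longrightarrow\ \|\bar\xi_K-\hat\mu_i\|>\hat\Delta/5\ \Longrightarrow\ \|\bar\phi^i_K-\mu_i\|>\Delta/10. \tag{6}
$$

*Upper bound on $\hat s_\alpha$.* Choose an integer $s_0\ge103\kappa/\Delta$ with $p_i(s_0,\frac1{10})<\alpha/2$ for both $i$. Then $s_0\ge100\kappa/\hat\Delta$. By (6), $\mathrm{Bad}_i(v,s_0,\frac1{10})$ holds at every $s_0$-flagged $v\in V_i$. The fraction of $v\in V_i$ at which this event holds converges in probability to $p_i(s_0,\frac1{10})$, by Lemma 1. So $\hat s_\alpha\le s_0$ with probability tending to one.

*Lower bound on $\hat s_\alpha$.* Let $s_1$ be the least positive integer with $p_i(s_1,\frac14)\le\alpha/2$ for both $i$. If $s_1=1$, then $\hat s_\alpha\ge s_1$ trivially. Otherwise $p_i(s_1-1,\frac14)>\alpha/2$ for some $i$. This remains true if the event is restricted to boxes of diameter at most some finite $D$.

By Lemma 1, with probability tending to one, more than an $\alpha/2$ fraction of the pixels of $V_i$ satisfy the restricted event and are farther than $D$ from the faces of $V_i$. If $\hat s_\alpha\le s_1-1$, all of these pixels would be $\hat s_\alpha$-flagged by (6), contrary to the definition of $\hat s_\alpha$.

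Thus $\Omega'_n=\Omega_n\cap\{s_1\le\hat s_\alpha\le s_0\}$ has probability tending to one. On it, $\hat s_\alpha\ge12\kappa/\Delta$. By (5), an error of at least $\hat s_\alpha^2$ then implies $\mathrm{Bad}(x,\hat s_\alpha)$, and hence $\mathrm{Bad}(x,s_1)$. The last event has probability at most $\alpha$. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 3.** Since $\|\cdot\|_1\le\|\cdot\|_p\le\|\cdot\|_\infty$, necessity follows from Theorem 4(a), and it suffices to prove sufficiency for $p=\infty$.

Suppose $\Sigma(1/n,C\rho_n)\ge\sigma$ for large $n$, where $0<\sigma\le1$. Take any $\delta<c_m\sigma^m/2$. By Theorem 1 and Markov's inequality, with probability at least $\mathbb P(\Omega_n)-\psi(r)/\delta$, at most a $\delta$ fraction of the columns have $|\hat\gamma(x)-\gamma(x)|\ge r$. In that case $q_\delta(\hat g_\delta)\le q_\delta(g)\le r+1$, and Proposition 1 gives

$$
\|\hat g_\delta-g\|_\infty\le2^{13}(r+L+2)\,C\rho_n .
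$$

Letting $n\to\infty$ and then $r\to\infty$ proves (2).

Now apply Theorem 2 at level $\alpha\delta$. The same use of Markov's inequality gives $\mathbb P(\Omega_n',\,g\notin\mathcal C_{\alpha,\delta})\le\alpha$. On $\Omega'_n$, Proposition 1 bounds the diameter of $\mathcal C_{\alpha,\delta}$ by $2^{13}(s_0^2+L+2)C\rho_n$. ∎

**Proof of Corollary 2.** If the series converges and $\rho_n\to0$, then $\Sigma(1/n,C\rho_n)$ is bounded by a vanishing tail, so (4) fails. If it diverges, then for large $n$ let $a_n$ be the largest $a$ with $\sum_{j=a}^{\lfloor\log_2n\rfloor}1/B_j\ge1$. We have $a_n\to\infty$, and $\rho_n=2^{-a_n}$ satisfies (4). ∎

**Proof of Proposition 1.** Put $h=(f-f')/(2(q+L+1))$. This function satisfies (3), and $\|h\|_\infty\le1$.

At all but a $2\delta$ fraction of the grid points, $|f-f'|\le2q/n$. By the Lipschitz property, $|h|\le1/n$ on the cell $x/n-[0,1/n)^m$ of each such point. Hence $\mathrm{vol}\{|h|>1/n\}\le2\delta$.

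If $\|h\|_\infty\ge2^{12}\varepsilon$, Lemma 3 would make this volume at least $c_m\min\{1,\Sigma(1/n,\varepsilon)\}^m>2\delta$. So $\|h\|_\infty<2^{12}\varepsilon$, which is the claim. ∎

**Proof of Theorem 4.**

*Step 1: boundaries at level $k$.* Let $D=D_k=2^{k+d+2}$. Choose a smooth, nonnegative, nonzero function $w$ on $\mathbb T$, supported in $[\frac1{4D},\frac3{4D}]$. Scale it so that its Fourier coefficients satisfy

$$
\sum_{l\in\mathbb Z}(1+2\pi|l|)\,|\hat w(l)|\le\frac{\min\{1,L\}}{4D}. \tag{7}
$$

Put $\theta=\int w>0$ and $C=k2^k/\theta$. Since (4) fails, we can choose $n=n_k>\max\{D,n_{k-1}\}$, starting from $n_0=20$, with

$$
\Sigma(1/n,\varepsilon)<\min\Big\{\frac1{B_1},\frac1{4D}\Big\},\qquad\text{where }\varepsilon=C\rho_n .
$$

The term $j=1$ is absent from this sum, so $\varepsilon<1/2$.

Let $J=\{j\ge1:1/n\le2^{-j}\le\varepsilon\}$ and $j_1=\lfloor\log_2n\rfloor$. Let $\nu$ be the law of $\sum_{j\in J}U_j$, where the $U_j$ are independent and uniform on $[-1/B_j,1/B_j]$. We claim that

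$$
\varepsilon\,|\hat\nu(l)|\le2^{-j}\qquad\text{whenever }1\le j\le j_1\text{ and }|l|>B_j. \tag{8}
$$

This is immediate if $2^{-j}\ge\varepsilon$. Otherwise $j\in J$. Let $j_0=\min J$, so that $\varepsilon<2^{-j_0+1}$. Each $j'\in[j_0,j]$ contributes to $|\hat\nu(l)|$ a factor of at most $B_{j'}/(2\pi|l|)\le1/2$. There are $j-j_0+1$ such factors, which proves (8).

The function $F=\varepsilon\,w*\nu$ is supported in $(0,1/D)$. For $i\in[D]$, let $F_i$ be its translate to $I_i=(\frac{i-1}D,\frac iD)$, and let $h_i$ be the Fourier partial sum of $F_i$ of degree $B_{j_1}$. For $\zeta\in\{-1,1\}^D$, set

$$
g_\zeta(y)=\tfrac12+\sum_i\zeta_ih_i(y_1).
$$

By (7), $g_\zeta$ is $L$-Lipschitz with values in $[1/4,3/4]$. By (7) and (8), it satisfies (3) for $j\le j_1$. For $j>j_1$ it belongs to $\mathcal T_{B_j}$. Hence $g_\zeta\in\mathcal G$.

Let $\gamma_\zeta(x)$ be $n\big(\frac12+\sum_i\zeta_iF_i(x_1/n)\big)$ rounded to the nearest integer, with ties rounded down. By (7) and (8),

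$$
\Big\|\sum_i\zeta_i(F_i-h_i)\Big\|_\infty\le\frac{2^{-j_1}}4<\frac1{2n},
$$

so $\gamma_\zeta$ is a digitization of $g_\zeta$ in the sense of (1).

Flipping $\zeta_i$ changes $\gamma_\zeta$ only in columns with $x_1/n\in I_i$. It changes $g_\zeta$ in $L^1$ by

$$
2\|h_i\|_1\ge2\int h_i=2\varepsilon\theta=2k2^k\rho_n. \tag{9}
$$

*Step 2: the textures.* Independently for each $k\ge1$ and $z\in\mathbb Z^d$, with probability $n_k^{-d}$, place the block

$$
z+\{1,\dots,\lceil2n_k/D_k\rceil\}\times\{1,\dots,2n_k\}^{d-1}.
$$

Set $Y^0_u=0$ if some block covers $u$, and $Y^0_u=1$ otherwise. Set $Y^1\equiv0$.

The field $Y^0$ is a shift-equivariant function of an i.i.d. field, so it is stationary and mixing. A given pixel is covered with probability at most $\sum_k3\cdot2^{d-1}/D_k=3/8$. The two laws therefore differ.

*Step 3: one sign is hidden.* Fix $k$ and write $n=n_k$. Consider the sites $z$ with $0\le z_1\le n/2$ and $-n<z_2,\dots,z_d\le0$. There are at least $n^d/2$ of them. With probability at least $1-e^{-1/2}>1/3$, one of them carries a level-$k$ block.

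That block covers all pixels of $\Lambda_n$ with $x_1/n\in I_i$, where $i=\lceil z_1D/n\rceil+1\le D$. Both textures vanish on these pixels, so the image does not depend on $\zeta_i$.

Draw $\zeta$ uniformly and independently of the textures. Condition on textures for which such an $i$ exists, on the other signs, and on any randomness of the estimator. By (9), the $L^1$ error is at least $k\rho_n$ for at least one of the two values of $\zeta_i$. The error probability averaged over $\zeta$ is thus at least $1/6$. This proves (a).

*Step 4: a single boundary.* Suppose $\sum_j1/B_j<\infty$ and $\rho_n\to0$. In Step 1, take $J=\{j:2^{-j}\le\varepsilon\}$, and choose $n_k$ so large that $\varepsilon<1/2$ and $\sum_{j\in J}1/B_j<1/(4D_k)$. Then (8) holds for all $j$, and no Fourier truncation is needed.

Write $F_{k,i}$ for the level-$k$ bumps. Since $\mathcal G$ is closed and convex, it contains

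$$
g_\zeta(y)=\tfrac12+\sum_k2^{-k}\sum_i\zeta_{k,i}F_{k,i}(y_1)
$$

for every array of signs $\zeta$. Flipping $\zeta_{k,i}$ changes this function only where $y_1\in I_i$, and by $2k\rho_{n_k}$ in $L^1$.

Step 3 now applies with $\gamma(x)=\lfloor ng_\zeta(x/n)\rfloor$ and independent uniform signs. For every $k$, the error probability at size $n_k$ has mean at least $1/6$ over $\zeta$. By the reverse Fatou lemma, its limit superior is at least $1/6$ for some fixed $\zeta$. ∎

### A.3 Auxiliary lemmas

**Lemma 1.** *Let $Y$ be stationary and ergodic, and let $f$ be bounded and measurable. Almost surely, the average of $f(T_uY)$ over a box $K\ni0$ tends to $\mathbb Ef(Y)$ as the shortest side of $K$ tends to infinity. The same holds in norm for $f=\phi$.*

*Proof.* The Dunford–Zygmund theorem (Krengel, 1985, §6.1) gives this convergence for bounded $f$ and boxes $\prod_i[0,k_i)$, as $\min_ik_i\to\infty$ with no restriction on the ratios of the sides. It applies equally to reflections and fixed translates of these boxes.

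Split $K$ into at most $2^d$ pieces according to whether each coordinate is negative. Given $\epsilon>0$, almost surely there is a $k$ such that every piece with all sides at least $k$ has average within $\epsilon$ of the mean. If $K$ has all sides at least $s$, the remaining pieces occupy at most a fraction $2^dk/s$ of it. This proves the first claim.

For $\phi$, apply the first claim to each coordinate, and use that the $j$th coordinate is bounded by $2^{-j}$. ∎

**Lemma 2.** *(a) If a box $K\subseteq\Lambda_n$ has all sides at least $s$ and shows only texture $i$, then $\|\bar\xi_K-\bar\phi^i_K\|\le4d/s$.*

*(b) If $K=K(x,\gamma(x)-r,r)$ and $i=0$, or $K=K(x,\gamma(x),r)$ and $i=1$, then $\|\bar\xi_K-\bar\phi^i_K\|\le\kappa/\sqrt r$.*

*Proof.* The $j$th coordinates of $\xi_u$ and $\phi(T_uY^i)$ agree if $u+[-j,j]^d$ lies in $\Lambda_n$ and shows only texture $i$. If this fails for a fraction $\pi_j$ of $K$, the norm is at most $\sum_j2^{-j}\pi_j$. Recall that $\sum_jj2^{-j}=2$.

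In (a), a failing pixel lies in the outer $j$ layers of $K$, so $\pi_j\le2dj/s$.

In (b), all sides of $K$ are at least $\sqrt r$, so the faces of $\Lambda_n$ account for a fraction at most $2dj/\sqrt r$. On the columns within distance $\sqrt r+j$ of $x$, the function $\gamma$ differs from $\gamma(x)$ by at most $L(\sqrt r+j)+2$. The other texture therefore affects at most $j+L(\sqrt r+j)+2$ of the $r$ layers of $K$. In total, $\pi_j\le(2d+2L+3)j/\sqrt r$. ∎

**Lemma 3.** *There is $c_m>0$ such that every $h:\mathbb T^m\to\mathbb R$ satisfying (3), with $H=\|h\|_\infty\le1$, obeys*

$$
\mathrm{vol}\{|h|>\eta\}\ge c_m\min\{1,\Sigma(\eta,2^{-12}H)\}^m\qquad\text{for all }\eta>0 .
$$

*Proof.* We use two classical inequalities (Borwein and Erdélyi, 1995).

- *Bernstein:* each partial derivative of $p\in\mathcal T_B$ has supremum norm at most $2\pi B\|p\|_\infty$.
- *Remez:* for a polynomial $Q$ of degree at most $k$, an interval $I$ and a measurable $A\subseteq I$, we have $\sup_I|Q|\le(4|I|/|A|)^k\sup_A|Q|$.

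Write $\Sigma=\Sigma(\eta,2^{-12}H)$, and assume $\Sigma>0$. Let $a\ge0$ be the integer with $2^{-a}\le H<2^{-a+1}$. Every index in $\Sigma$ is at least $a+12$. The largest power of two $\ell^*$ with $2^{-a-6\ell^*}\ge\eta$ therefore exists and is at least $2$.

By (3), $h$ is continuous. Choose $y$ with $|h(y)|=H$ and any Euclidean unit vector $v$. Put $f(t)=h(y+tv)$ for $t\in[0,\frac12]$, and define

$$
A_\ell=\{t:|f(t)|\le2^{-a-6\ell}\},\qquad
\lambda_\ell=\min\Big\{\frac12,\frac{c\,\ell}{B_{a+6\ell}}\Big\},\qquad c=\frac1{128\pi e\sqrt m}.
$$

*Step 1: smallness spreads.* Let $\ell\in\{2,4,\dots,\ell^*\}$. Suppose an interval $I\subseteq[0,\frac12]$ of length $\lambda_\ell$ has $|I\cap A_\ell|\ge|I|/2$. We show that $I\subseteq A_{\ell/2}$.

Put $\epsilon=2^{-a-6\ell}$ and $B=B_{a+6\ell}$. Take $p\in\mathcal T_B$ with $\|h-p\|_\infty\le\epsilon$, so that $\|p\|_\infty\le3\cdot2^{-a}$. Let $Q$ be the Taylor polynomial of degree $\ell-1$ of $t\mapsto p(y+tv)$ at a point of $I$. By Bernstein's inequality and $\ell!\ge(\ell/e)^\ell$, its error on $I$ is at most

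$$
3\cdot2^{-a}\frac{(2\pi\sqrt m\,B\lambda_\ell)^\ell}{\ell!}\le3\cdot2^{-a}(2\pi e\sqrt m\,c)^\ell=3\epsilon .
$$

Thus $|f-Q|\le4\epsilon$ on $I$, and $|Q|\le5\epsilon$ on $I\cap A_\ell$. By the Remez inequality, everywhere on $I$,

$$
|f|\le(5\cdot8^{\ell-1}+4)\epsilon\le8^\ell\epsilon=2^{-a-6(\ell/2)} .
$$

*Step 2: each level takes up room.* Let $\beta=|\{t:|f(t)|>\eta\}|$, and suppose $\beta<1/8$. Fix $\ell\in\{2,4,\dots,\ell^*\}$. The complement of $A_\ell$ in $[0,\frac12]$ has measure at most $\beta$.

The interval $[0,\frac12]$ contains nonoverlapping intervals of length $\lambda_\ell$ with total length at least $1/4$. In one of them, $A_\ell$ has density at least $1/2$. In $[0,\lambda_\ell]$ its density is less than $1/2$, by Step 1 and because $0\notin A_{\ell/2}$. Sliding the interval continuously, we find one in which the density is exactly $1/2$. Step 1 then gives

$$
|A_{\ell/2}\setminus A_\ell|\ge\lambda_\ell/2 .
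$$

These sets are disjoint for different $\ell$, and they lie in $\{|f|>\eta\}$. Since $\beta<1/8$, no $\lambda_\ell$ equals $1/2$. Using that $B_j$ is nondecreasing,

$$
\beta\ge\frac c2\sum_{\ell=2,4,\dots,\ell^*}\frac{\ell}{B_{a+6\ell}}\ge\frac c{12}\sum_{j=a+12}^{a+12\ell^*-1}\frac1{B_j}\ge\frac c{12}\Sigma .
$$

The last step uses $2^{-a-12\ell^*}<\eta$.

*Step 3: integrate over directions.* We have shown that $\beta\ge\beta_0:=\frac c{12}\min\{1,\Sigma\}$ for every $v$, since this is trivial when $\beta\ge1/8$. The open ball of radius $1/2$ about $y$ embeds in the torus. In polar coordinates, each direction contributes at least $\int_0^{\beta_0}t^{m-1}dt$. Hence $\mathrm{vol}\{|h|>\eta\}$ is at least the volume of a Euclidean ball of radius $\beta_0$. ∎

## Appendix B: Additional theoretical result

Consistency alone needs neither a graph structure nor reference slabs.

**Proposition 2.** *Let $G_1,\dots,G_N$ partition $[0,1]^d$, where $N$ is known and each region has positive volume and a boundary of volume zero. Let $X_u=Y^i_u$ for $u/n\in G_i$, where the $Y^i$ are stationary ergodic fields with distinct laws. Let $z_u$ be the average of $\xi$ over $\Lambda_n\cap(u+[-\sqrt n,\sqrt n]^d)$. Then an optimal $N$-means clustering of $(z_u)$ mislabels an $o_P(1)$ fraction of the pixels, up to a permutation of the labels.*

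*Proof.* Let $i(u)$ be the true label of $u$. The region boundaries are compact null sets. So for all but an $o(1)$ fraction of pixels, the averaging cube lies inside $\Lambda_n$ and shows one texture. Lemmas 1 and 2(a), stationarity and bounded convergence give

$$
n^{-d}\sum_u\mathbb E\|z_u-\mu_{i(u)}\|^2\to0 .
$$

Let $c(u)$ be the cluster centre assigned to $u$. By optimality and the triangle inequality,

$$
n^{-d}\sum_u\|c(u)-\mu_{i(u)}\|^2\le4n^{-d}\sum_u\|z_u-\mu_{i(u)}\|^2=o_P(1).
$$

Put $r=\frac13\min_{i\ne i'}\|\mu_i-\mu_{i'}\|>0$. All but an $o_P(1)$ fraction of pixels satisfy $\|c(u)-\mu_{i(u)}\|<r$.

Every region has positive volume. So, with probability tending to one, each of the $N$ disjoint balls of radius $r$ about the $\mu_i$ contains a centre, and therefore exactly one. Label each centre by its ball. Every pixel with $\|c(u)-\mu_{i(u)}\|<r$ is then labelled correctly. ∎
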